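# A front-only phase for the contact process with anti-Hebbian learning in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the contact process with Hebbian learning, each successful activation multiplies a weight on the edge it used by a factor $r$. We ask what remains of this effect on $\mathbb Z^d$ for large $d$, where mean-field theory predicts a single threshold $\lambda=1$ for every $r$. For mutual learning with fixed $0<r<1$, we prove that the threshold for spreading from a seed is $1+(r+o(1))/(2d)$. For the same model in any dimension, every site is activated only finitely often, from any initial set, when $\lambda<1+g/(2d)$, where $g=r\ln(1/r)/(1-r)$. Since $r<g<1$, in high dimensions there is an interval of rates in which activity can survive forever but leaves every finite region. This interval lies entirely inside the inactive phase of the standard contact process. We also prove an upper bound on the spreading threshold for source, target and mutual learning at every fixed finite $r$. In high dimensions, it shows that negative reinforcement lowers the threshold in all three models, and that positive reinforcement does not prevent spreading.

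## Introduction

The contact process (CP) is a basic model of an activity that is passed between neighbors and decays spontaneously [1,2]. On $\mathbb Z^d$ it has one critical rate $\lambda_c$: if activity can survive from a seed, it also persists at a positive density [2,3].

Engedal, Juhász and Kovács [4] added a local memory to the CP. Each site keeps its total activation rate $\lambda$, but divides it among its neighbors according to past activations. For infinitely strong negative reinforcement in two dimensions, their simulations show two critical points $\lambda_1<\lambda_2$. Between them, a front advances and leaves an inactive bulk behind. Their mean-field equations, however, give the single threshold $\lambda=1$, whatever the strength of learning. Does the front-only phase survive in high dimensions, where mean-field theory becomes accurate, and where does it lie?

We show that for mutual learning it survives at every strength $0<r<1$ of negative reinforcement. It appears at order $1/d$, and we determine its lower end to that order.

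Survival with local extinction is known for models with partial immunization [5–7], and for branching random walks whose death rate grows with use [8]. In those models, visited sites are made less favorable by assumption. Here the total activation and deactivation rates never change, so the disadvantage of the visited region has to be derived from the dynamics. For the CP with avoidance [9], another model with adaptive edges, the high-dimensional thresholds are known up to constant factors [10]. That precision cannot separate the two transitions considered here. We know of no earlier proof of either global survival or an intermediate phase for the mutual learning model.

Several ideas below are classical. Counting attempts wasted on active neighbors underlies the bound $\lambda_c\ge 2d/(2d-1)$ [1,2]. Collisions between close relatives also give the leading threshold shift in the long-range CP [11,12] and in the $1/d$ expansion of the standard CP [13]. Projection onto a planar block construction is familiar from high-dimensional percolation [14]. The new difficulty is that no monotone coupling or duality is available, and the learned weights can be arbitrarily uneven.

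Section I defines the models. Section II treats negative reinforcement in the mutual learning model, and Section III treats spreading in all three models. The proofs follow the Discussion, in Appendices A–C.

## I. Model and Methods

Write $\Delta=2d$. Each site $x\in\mathbb Z^d$ is active ($\eta_x=1$) or inactive ($\eta_x=0$). Each ordered pair of neighbors has a weight $w_{xy}$, initially $1$. Set
$$W_x=\sum_{y\sim x}w_{xy},\qquad p_{xy}=w_{xy}/W_x .$$
An active site $x$ deactivates at rate $1$, and attempts to activate its neighbor $y$ at rate $\lambda p_{xy}$. The attempt succeeds if $y$ is inactive. We denote this event by $x\to y$. It multiplies $w_{xy}$ by $r_s$ and $w_{yx}$ by $r_t$, where
$$(r_s,r_t)=(r,1),\quad(1,r),\quad(r,r)$$
for source, target and mutual learning, respectively. For $r=0$, a site chooses uniformly among its least reinforced edges, as in [4].

We construct the process from independent Poisson clocks. Each site has a deactivation clock of rate $1$, and an attempt clock of rate $\lambda$ whose uniform marks select the target.

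The process *survives* if, started from one active site, it has active sites at all times with positive probability. Let $\lambda_1$ be the infimum of the rates at which it survives. Let $\lambda_2\le\infty$ be the infimum of the rates at which, from the fully active lattice, the origin is activated infinitely often with positive probability. Below $\lambda_2$, the density of active sites tends to zero.

**Table I. Summary of the results.** Here $\lambda=1+a/\Delta$, with $a$ and $r$ fixed and $d$ large. A dash means that no statement is made.

| Model | Survival from a seed | Extinction from a seed | Local extinction from any initial set |
|---|---|---|---|
| mutual, $0<r<1$ | $a>r$ | $a<r$ | $a<g(r)$, for all $d$ |
| mutual, $r=0$ or $1<r<\infty$ | $a>r$ | – | – |
| source or target, $0\le r<\infty$ | $a>(1+r)/2$ | – | – |

For mutual learning with $0<r<1$, our main tool is a height variable. Let $u_e$ count the activations across the edge $e=\{x,y\}$ in either direction, so that $w_{xy}=w_{yx}=r^{u_e}$. Put
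$$L=\ln\frac1r,\qquad g=g(r)=\frac{rL}{1-r},\qquad h_x=-\frac1L\ln\frac{W_x}{\Delta}.$$
Then $r<g<1$. The height $h_x$ starts at $0$ and never decreases, and
$$p_{xy}=r^{\,u_e-h_x}/\Delta. \tag{1}$$

Let $\zeta(p)=-\ln(1-(1-r)p)$. By convexity, $\zeta(p)\le Lp$ on $[0,1]$. Suppose that $e$ is used, in either direction, and let primes denote the values just afterwards. Since $W_x'=W_xe^{-\zeta(p_{xy})}$,
$$h_x'-h_x=\frac{\zeta(p_{xy})}{L}\le1,\qquad
p'_{xy}=\frac{r}{1-r}\big(e^{\zeta(p_{xy})}-1\big)\ge\max\{rp_{xy},\ g\,(h_x'-h_x)\}. \tag{2}$$
The probabilities of the other edges at $x$ increase. In particular, $p_{xy}$ and $p_{yx}$ cannot decrease while $x$ and $y$ both stay active.

## II. Negative reinforcement in the mutual learning model

The following picture explains the two constants. Every activation creates an active pair, which lasts for a mean time $1/2$ and wastes attempts at rate $\lambda(p_{xy}+p_{yx})$. In fresh territory both probabilities are about $r/\Delta$, so about $r/\Delta$ attempts are lost per activation. In heavily used territory, the height of a site should rise by one for every $\Delta$ uses of its edges. By (2), the loss is then at least $g/\Delta$. In each case the loss competes with the excess rate $\lambda-1$.

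### A. The bulk

**Theorem 1.** *Consider mutual learning with $0<r<1$, in any dimension $d\ge1$, and let*
$$\lambda<1+\frac{g(r)}{2d}.$$
*There is a finite constant $C(d,r,\lambda)$ such that, for every initial set of active sites, the expected total number of activations of any site is at most $C(d,r,\lambda)$. In particular, $\lambda_2\ge1+g(r)/(2d)$.*

The picture above assumes that neighboring heights are comparable, which we do not know. The proof in Appendix A avoids this assumption by weighting each active site by its height. Across a large height difference, activity passes almost only downhill, and this loses weight too.

### B. The spreading threshold

**Theorem 2.** *Consider mutual learning with fixed $0<r<1$, and fix $a<r$. For all sufficiently large $d$ and all $\lambda\le1+a/(2d)$, the process dies out almost surely from every finite initial set.*

The proof must exclude that a rare fluctuation builds a pattern of weights more favorable than the fresh lattice. Appendix B does this with a supermartingale that is valid for all configurations of the weights.

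## III. Spreading in the three learning models

The next result is proved in Appendix C.

**Theorem 3.** *Fix one of the three learning rules, $r\in[0,\infty)$, $\varepsilon>0$ and $1<\Lambda<\infty$. Put $c=(r_s+r_t)/2$. For all sufficiently large $d$, the process survives at every rate*
$$1+\frac{c+\varepsilon}{2d}\le\lambda\le\Lambda .$$

### A. Negative reinforcement

Theorems 1–3 together answer the question posed in the Introduction.

**Corollary 4.** *For mutual learning with fixed $0<r<1$,*
$$\lambda_1=1+\frac{r+o(1)}{2d}\qquad(d\to\infty).$$
*If $0<\varepsilon<g(r)-r$ and $d$ is sufficiently large, then throughout the interval*
$$1+\frac{r+\varepsilon}{2d}\le\lambda<1+\frac{g(r)}{2d}$$
*the process survives, although almost surely every site is activated only finitely often, from any initial set. In particular, $\lambda_1<\lambda_2$.*

For $r=1/2$, the limiting interval is $1/2<2d(\lambda-1)<\ln2$. Since $g<1$ and $\lambda_c\ge2d/(2d-1)$, the standard CP dies out at every rate in the interval of Corollary 4.

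For $0\le r<1$ we have $c<1$ under all three rules. Theorem 3 therefore gives $\lambda_1<\lambda_c$ in high dimensions for each of them. For source learning, this shift is opposite in sign to the one measured in $d=1$ and $d=2$ [4].

### B. Positive reinforcement

For every $r>1$, Ref. [4] reports localization under mutual and target learning. Under source learning, it expects a survival probability that decays as a power of time when $\lambda$ exceeds about $3.306$. Theorem 3 shows that neither statement holds in all dimensions. For fixed finite $r>1$ and fixed $\lambda>1$, all three models survive once $d$ is large enough. This concerns spreading from a seed, and does not conflict with the absence of an active bulk reported in [4].

## Discussion

In high dimensions, mutual negative reinforcement acts at order $1/d$ in two ways. It reduces the attempts wasted on recent partners. It also makes the weights uneven, which cancels part of that saving in regions that have been used many times. The difference $g(r)-r$ measures an immunity that is absent from the microscopic rules.

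Several questions remain open. We expect that $\lambda_2=1+(g(r)+o(1))/(2d)$, but we prove only the lower bound, and we do not prove that $\lambda_2$ is finite. We also expect the constant in Theorem 3 to be sharp for the other rules and for $r>1$. The dimension required in Theorems 2 and 3 is not explicit, and the results say nothing about critical exponents.

Finally, $g(r)-r$ vanishes as $r\to0$ as well as when $r\to1$. This suggests that the front-only phase may be easier to observe at intermediate $r$ than in the limit $r\to0$ simulated in [4].

## Appendix A: Local extinction

We prove Theorem 1. Fix a site $o$, a time $T$ and $\gamma\in(0,1]$. Put $\omega_x=e^{-\gamma|x-o|_1}$, and let $\omega_e$ be the smaller of the values at the two ends of $e$. Thus $\omega_e\le\omega_x\le e^\gamma\omega_e$ for $x\in e$. Define
$$K=\sum_e\omega_e\big(1+\mathbb E\,u_e(T)\big).$$
Constants $C$ depend only on $d,r,\lambda$. All the sums below converge, because $u_e(T)$ is dominated by a Poisson variable of mean $2\lambda T$, and $h_x\le\max_{e\ni x}u_e$.

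A sum over $x\to y$ runs over the successful activations up to time $T$, with unprimed quantities evaluated just before the activation.

### 1. Balance of the weighted activity

Set
$$Z=\sum_x\omega_x\eta_xh_x,\qquad
Y=\sum_x\omega_x\eta_xh_x\sum_{y\sim x}p_{xy}\eta_y\le Z,$$
$$S=\mathbb E\sum_{x\to y}\omega_xh_x,\qquad S'=\mathbb E\sum_{x\to y}\omega_yh_y .$$
Splitting the attempts into successes and failures gives
$$\lambda\,\mathbb E\int_0^TZ\,dt=S+\lambda\,\mathbb E\int_0^TY\,dt. \tag{A1}$$

Deactivations give $Z$ the drift $-Z$. By (2), an activation $x\to y$ raises $Z$ by at most $\omega_yh_y+\omega_x+\omega_y$. Since $Z(0)=0$,
$$\mathbb E\,Z(T)+\mathbb E\int_0^TZ\,dt\le S'+CK. \tag{A2}$$

Each nonzero term of $Y$ is removed at rate $2$, and activations never decrease a term. An activation across $\{x,y\}$ creates the two terms $\omega_xh_x'p_{xy}'$ and $\omega_yh_y'p_{yx}'$. By (2),
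$$h_x'p_{xy}'\ge g\,h_x'(h_x'-h_x)\ge\tfrac g2\big(h_x'^2-h_x^2\big),$$
and the same holds at $y$. These increments telescope, so
$$\mathbb E\,Y(T)+2\,\mathbb E\int_0^TY\,dt\ge\frac g2\sum_x\omega_x\,\mathbb E\,h_x(T)^2. \tag{A3}$$

Combining (A1)–(A3) with $Y(T)\le Z(T)$ yields
$$S+\frac{\lambda g}{4}\sum_x\omega_x\,\mathbb E\,h_x(T)^2\le\lambda S'+CK. \tag{A4}$$

### 2. Activity flows downhill

The expected active time of $x$ equals its expected number of deactivations, which is at most $1+\sum_{e\ni x}\mathbb E\,u_e(T)$. By (1), $p_{xy}(u_e-h_x)^+\le1/(L\Delta)$. Hence
$$\mathbb E\sum_{x\to y}\omega_e\,(u_e-h_x)^+\le CK. \tag{A5}$$

For $e=\{x,y\}$, write
$$U_e=u_e(T),\qquad m_e=\min\{h_x(T),h_y(T)\},\qquad D_e=(U_e-m_e)^+ .$$
Consider an activation $x\to y$ that occurs when $u_e=j$. At the source, $h_x\ge j-(j-h_x)^+$. Summing over $j=0,\dots,U_e-1$ and using (A5),
$$S\ge\frac12\sum_e\omega_e\,\mathbb E\,U_e^2-CK. \tag{A6}$$

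At the target, $p_{yx}\le1$ and (1) give $h_y\le j+C$. We claim that
$$h_y\le\min\{j,m_e\}+C+(j-h_x)^+ .$$
If $m_e=h_y(T)$, this follows from $h_y\le m_e$. If $m_e=h_x(T)$, it follows from $j\le\min\{j,m_e\}+(j-h_x)^+$. Moreover,
$$\sum_{j=0}^{U_e-1}\min\{j,m_e\}\le\int_0^{U_e}\min\{v,m_e\}\,dv=\frac{U_e^2-D_e^2}{2}.$$
Therefore
$$S'\le\frac{e^\gamma}{2}\sum_e\omega_e\,\mathbb E\big[U_e^2-D_e^2\big]+CK. \tag{A7}$$

### 3. Conclusion

We have $\sum_x\omega_xh_x(T)^2\ge(2/\Delta)\sum_e\omega_em_e^2$. Inserting this, (A6) and (A7) into (A4) gives
$$\sum_e\omega_e\,\mathbb E\Big[(1-\lambda e^\gamma)U_e^2+\lambda\Big(\frac g\Delta m_e^2+D_e^2\Big)\Big]\le CK .$$
Since $m_e+D_e\ge U_e$, the Cauchy–Schwarz inequality gives $(g/\Delta)m_e^2+D_e^2\ge gU_e^2/(g+\Delta)$. Thus $X=\sum_e\omega_e\,\mathbb E\,U_e^2$ satisfies
$$\Big(1-\lambda e^\gamma+\frac{\lambda g}{g+\Delta}\Big)X\le CK\le C\big(\Omega+\sqrt{\Omega X}\big),\qquad\Omega=\sum_e\omega_e .$$

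At $\gamma=0$, the coefficient on the left is positive exactly when $\lambda<1+g/\Delta$. Fix $\gamma>0$ so small that it is still positive. Then $X$ is bounded independently of $T$, $o$ and the initial set. Keeping only the edges at $o$ and letting $T\to\infty$ proves the theorem. ∎

## Appendix B: Extinction from a finite set

We prove Theorem 2. For $\lambda\le1$, the number of active sites is dominated by a critical branching process. So assume that $0<a<r$ and $1\le\lambda\le1+a/\Delta$.

Choose $k$ with $a<2k<r$, and put
$$\kappa=k/\Delta,\qquad\varphi_x=e^{\kappa Lh_x}\ge1,\qquad Z=\sum_x\eta_x\varphi_x .$$
All error terms refer to $\Delta\to\infty$ and are uniform in the weights.

### 1. A single activation

For neighbors $x,y$, write $p=p_{xy}$, $q=p_{yx}$ and $s=\ln(q/p)$. The weights are symmetric, so $q/p=W_x/W_y$ and $\varphi_y=e^{\kappa s}\varphi_x$. An activation $x\to y$ would raise $Z$ by
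$$J_{xy}=\varphi_x\big[e^{\kappa(s+\zeta(q))}+e^{\kappa\zeta(p)}-1\big]\ge\varphi_y .$$

Let $f(p)=(1+\ln(\Delta p))^++\zeta(p)$. Then $f(p)\le(\Delta+L)p$ and $f(p)=O(\ln\Delta)$. Define
$$b_{xy}=\kappa\varphi_x\,[f(p)+f(q)]\ \mathbf 1\{|s|\le3\ln\Delta\}.$$
Whenever $b_{xy}\ne0$, we have $\varphi_y=(1+o(1))\varphi_x$. Hence, in all cases,
$$J_{xy}-b_{xy}\ge(1-o(1))\,\varphi_y. \tag{B1}$$

We also claim that
$$\frac{p\,(J_{xy}-b_{xy})}{\varphi_x}\le p\big[1-2\kappa-2\kappa\ln(\Delta p)+o(\Delta^{-1})\big]+O(\Delta^{-3}). \tag{B2}$$
There are three cases.

- If $|s|\le3\ln\Delta$, expand the exponentials to first order, with error $O(\Delta^{-2}\ln^2\Delta)$. Then use $s=\ln(\Delta q)-\ln(\Delta p)$ and the definition of $f$.
- If $s<-3\ln\Delta$, then $J_{xy}/\varphi_x\le1-3\kappa\ln\Delta+O(\kappa)$. For large $\Delta$ this is at most $1-2\kappa-2\kappa\ln\Delta$.
- If $s>3\ln\Delta$, then $p<\Delta^{-3}$. The left side is $O(p^{1-\kappa})=O(\Delta^{-3})$, and the bracket is positive.

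By Jensen's inequality, $\sum_yp_{xy}\ln(\Delta p_{xy})\ge0$. Summing (B2) over $y$ therefore gives
$$\sum_{y\sim x}p_{xy}(J_{xy}-b_{xy})\le\varphi_x\big(1-2\kappa+o(\Delta^{-1})\big). \tag{B3}$$

### 2. The supermartingale

Give each edge $e=\{x,y\}$ a variable $B_e$, initially zero. At an activation $x\to y$, set $B_e$ to the value that $b_{xy}$ had just before it. Reset $B_e$ to zero when either end deactivates.

By (2) and the monotonicity stated after it, at all times
$$B_e\le\Big(\frac kr+o(1)\Big)\,\eta_x\eta_y\,(p_{xy}+p_{yx})\min\{\varphi_x,\varphi_y\}. \tag{B4}$$
Since $k/r<1/2$, the process $\Phi=Z-\sum_eB_e$ is at least $Z/2$ for large $d$. Its drift equals
$$\sum_x\eta_x\Big[-\varphi_x+\lambda\sum_{y\sim x}p_{xy}(J_{xy}-b_{xy})\Big]
+\sum_{e=\{x,y\}}\eta_x\eta_y\Big[2B_e-\lambda p_{xy}(J_{xy}-b_{xy})-\lambda p_{yx}(J_{yx}-b_{yx})\Big].$$

For large $d$, the second sum is nonpositive by (B1) and (B4). By (B3), the first is at most $-\delta Z/\Delta$, where $\delta=(2k-a)/2$. Localization and $\Phi\ge0$ now give
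$$\mathbb E\int_0^\infty Z\,dt\le\Delta Z(0)/\delta<\infty .$$
Since $Z\ge1$ until extinction, the extinction time is almost surely finite. ∎

## Appendix C: Survival

We prove Theorem 3. Constants may depend on $r,\varepsilon,\Lambda$, and $\tilde O$ hides fixed powers of $\ln\Delta$. Choose an integer $M\ge2$ such that
$$\mu=4-4\cos(\pi/M)<\varepsilon/4 .$$

For $z\in\mathbb Z^2$, define the fiber, the column and the enlarged column
$$F_z=\{z\}\times\mathbb Z^{d-2},\quad
D_z=\big(z+\{1,\dots,M-1\}^2\big)\times\mathbb Z^{d-2},\quad
D_z^+=\big(z+\{0,\dots,M\}^2\big)\times\mathbb Z^{d-2}.$$
Edges between different fibers are called *lateral*. Each site has four of them.

A *particle* is the first or the second active period of a site. Let $\mathcal N(D)\le\infty$ be the total number of particles that ever appear in the set $D$.

With positive probability, the first events from a seed activate, one after another, a straight line of $\Delta^6$ sites inside $F_0$. It suffices to prove survival from the resulting state, which we take as the state at time $0$.

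### 1. Rare events

The evolution in a column depends on the rest of the lattice, so events in distant columns are not independent. We use martingales instead.

A *$D$-martingale* is a constant plus a stochastic integral against the compensated clocks of the sites in $D$. The predictable integrand may depend on the past of the whole lattice. An event is *$(D,\delta)$-rare* if some nonnegative $D$-martingale starts at a value at most $\delta$ and, on that event, reaches $[1,\infty)$. Under finite unions, the values of $\delta$ add.

If the events $E_1,\dots,E_m$ are $(D_i,\delta)$-rare for pairwise disjoint sets $D_i$, then
$$\mathbb P(E_1\cap\dots\cap E_m)\le\delta^m. \tag{C1}$$
To see this, stop each martingale when it reaches $[1,\infty)$. They have finite variation and no common jumps. Their product is thus a nonnegative local martingale, and the maximal inequality applies.

We use two constructions.

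**Bets.** Let $X_1,\dots,X_m$ count rings of clocks in $D$, selected by predictable rules, with no ring counted twice. Suppose that their compensators $A_i$ never exceed $v$. Then $\prod_i(v+X_i-A_i)$ is a nonnegative $D$-martingale that dominates $\prod_iX_i$. We call it a bet with stake $v^m$, which is won if every $X_i$ reaches $1$.

A bet may be chosen and started at a stopping time, its stake being held constant until then. If a family of bets has total stake at most $\sigma$, then winning at least $b$ of them is $(D,\sigma/b)$-rare. Likewise, $X_1$ reaching $b$ is $(D,v/b)$-rare.

**Variance.** Let $\mathcal M$ be a $D$-martingale started at $0$, with $\langle\mathcal M\rangle\le v$. The martingale $v+\mathcal M^2-\langle\mathcal M\rangle$ shows that $|\mathcal M|$ reaching $b$ is $(D,v/b^2)$-rare.

### 2. Growth inside a column

**Lemma 5.** *Let $D$ be a column that does not contain the initial line, and let $n$ be an integer with $\Delta^3\le n\le\Delta^6$. For large $d$, the event $\{n/2\le\mathcal N(D)<n\}$ is $(D,\Delta^{-1/3})$-rare.*

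*Proof.* In this proof, "particle" means a particle in $D$. An attempt made by a particle is an *arrow*. A particle that is not created by an arrow is an *immigrant*. Let $I$ be the number of immigrants and $V$ the set of visited sites of $D$. Nothing is assumed about where or when immigrants appear.

**Step 1: stopping.** Let $\ell=\lceil\ln^2\Delta\rceil$. Stop when the $n$th particle appears, or when one of three irregularities occurs:

- a particle reaches age $\ell$;
- a particle fires its $\ell$th arrow;
- a directed edge carries its eighth arrow.

Before the stop, a site with a living particle has at most $2\ell+2$ weights different from $1$, and all its weights are bounded by a constant. Thus
$$W_x\ge W_-:=\Delta-2\ell-2,\qquad p_{xy}\le C/\Delta .$$
Consequently, the arrows along any one directed edge have compensator at most $v=C'\ell/\Delta$.

For each particle, both $e^{\text{age}}\mathbf 1\{\text{alive}\}$ and $(1+1/\lambda)^{\#\text{arrows}}\mathbf 1\{\text{alive}\}$ are $D$-martingales. These control the first two irregularities, and bets control the third. An irregular stop is therefore rare, with
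$$\delta=ne^{-\ell}+n(1+1/\Lambda)^{-\ell}+n\Delta v^8=\tilde O(\Delta^{-1}).$$
All processes and bets below are stopped at the time just defined.

**Step 2: geometry.** We use two elementary facts.

(i) A set of $m$ sites spans at most $m\log_2m$ edges. Indeed, cut the set by a hyperplane perpendicular to an axis into nonempty parts of sizes $m_1\le m_2$. At most $m_1$ edges cross the cut, and the claim follows by induction.

(ii) At most $C_j\Delta^{j/2}$ walks of length $j$ join two given sites. Indeed, the sites differ in at most $j$ coordinates. Any other coordinate used by the walk is used at least twice, so there are at most $j/2$ such coordinates.

If the first particle at $y$ is created by an arrow from $x$, call $x$ the *mother* of $y$. This makes $V$ a forest with at most $I$ roots and at most $2\ell$ children per site. A site is *deep* if it has at least $30$ ancestors. Its *lineage* consists of the site and its $30$ nearest ancestors.

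We show that, outside a $(D,\tilde O(\Delta^{-1/2}))$-rare event, the following statements hold.

**(G1)** Fewer than $n\Delta^{-1/2}$ arrows are lateral or point to an already visited site of $D$.

By (i), these arrows have compensator at most $v(4n+2n\log_2n)=\tilde O(n/\Delta)$.

**(G2)** Any two deep sites at lattice distance at most $2$ have intersecting lineages.

Suppose that the lineages $x_0,\dots,x_{30}$ and $y_0,\dots,y_{30}$, listed from the oldest site, are disjoint, and that $x_0$ is visited before $y_0$. When $y_0$ is first visited, let $x_i$ be the last visited site of the first lineage. The arrows that create $x_{i+1},\dots,x_{30}$ and $y_1,\dots,y_{30}$ all lie in the future.

Accordingly, at each first visit of a site $y$, and for each earlier visited site $x$, we place bets. We bet on every pair of disjoint self-avoiding paths, one of length $m\le30$ from $x$ and one of length $30$ from $y$, that end within distance $2$ of each other. A bet is won if all its edges later carry arrows. By (ii), the total stake is at most
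$$n^2\sum_{m=0}^{30}(\Delta v)^m\cdot2\Delta^2\cdot C\Delta^{15}v^{30}=\tilde O(\Delta^{-1}).$$

**(G3)** Fewer than $n\Delta^{-1/2}$ lattice edges outside the forest join sites at forest distance at most $60$.

Such an edge closes a cycle through the last common ancestor $x$ of its ends. The other $j$ edges of the cycle, where $3\le j\le60$, carry arrows directed away from $x$. Bet on all such patterns when $x$ is first visited. By (ii), the total stake is at most
$$n\sum_{j=3}^{60}C\Delta^{(j+1)/2}v^j=\tilde O(n/\Delta).$$

Now assume (G1)–(G3). Let $U\subset V$ consist of the sites that are not deep, carry two particles, or are an end of a lateral arrow. A second particle is either an immigrant or is created by an arrow counted in (G1). Hence
$$|U|=\tilde O(I+n\Delta^{-1/2}). \tag{C2}$$

Call an edge *clean* if it belongs to the forest and has both ends outside $U$. The number of other edges spanned by $V$ obeys the same bound as (C2):

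- By (i), at most $|U|\log_2n$ of them lie inside $U$.
- By (G2), the deep neighbors of any site are within forest distance $60$ of each other, so there are $\tilde O(1)$ of them. Thus $\tilde O(|U|)$ edges join $U$ to $V\setminus U$.
- By (G2) and (G3), fewer than $n\Delta^{-1/2}$ edges inside $V\setminus U$ are not clean.

**Step 3: balance.** Translate so that $D=D_0$. Put
$$\psi_x=\sin(\pi x_1/M)\sin(\pi x_2/M)\quad\text{on }D,\qquad\psi_x=0\quad\text{off }D .$$
On $D$ we have $\psi_x\ge\psi_*:=\sin^2(\pi/M)$ and $\sum_{y\sim x}(\psi_y-\psi_x)=-\mu\psi_x$. Only the four lateral neighbors contribute to this sum.

Define three sums of $\psi$:

- $Z(t)$, over the living particles;
- $Y(t)$, over the living particles that were created by a particle which is still alive;
- $\Psi$, over all particles.

Call $y\in D$ *blocked* if it is active or has already carried two particles. Apart from immigration, a living particle at $x$ contributes to the drift of $Z$ the amount
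$$-\psi_x+\lambda\sum_{y\sim x}p_{xy}\psi_y-\lambda\sum_{y\sim x,\ y\text{ blocked}}p_{xy}\psi_y. \tag{C3}$$

Let $\mathcal M_1$ be the compensated sum of the jumps of $Z$ other than immigration. Let $\mathcal M_2$ and $\mathcal M_3$ be the compensated sums of the sizes of the downward jumps of $Z$ and $Y$, respectively. These are $D$-martingales with jumps at most $\ell+1$. The total lifetime of the particles is at most $n\ell$, so $\langle\mathcal M_i\rangle=\tilde O(n)$. Since $n\ge\Delta^3$, outside a $(D,\tilde O(\Delta^{-1/2}))$-rare event we have
$$\sup_t|\mathcal M_i(t)|\le n\Delta^{-5/4},\qquad i=1,2,3. \tag{C4}$$

Suppose that $n/2\le\mathcal N(D)<n$ and that none of the rare events above occurs. Then the stop is never reached, and every particle eventually dies. Terms of $Z$ are removed at rate $1$ and terms of $Y$ at rate $2$, so
$$\int_0^\infty Z\,dt=\Psi-\mathcal M_2(\infty),\qquad2\int_0^\infty Y\,dt\le\Psi-\mathcal M_3(\infty). \tag{C5}$$

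We integrate (C3) along this realization. If $x\notin U$, its lateral weights equal $1$ while its particle lives, and so
$$\sum_yp_{xy}\psi_y=\psi_x(1-\mu/W_x)\ge\psi_x(1-\mu/W_-).$$
For $x\in U$ the same bound holds up to $O(\Delta^{-1})$. After integration, this costs $\tilde O(\Delta^{-1})$ per site of $U$.

Blocking occurs only along edges spanned by $V$. Each such edge that is not clean costs $\tilde O(\Delta^{-1})$ in total.

The ends of a clean edge each have exactly one active period, and they have the same value of $\psi$. Blocking along this edge occurs only while mother and child are both active. Its two weights are then $r_s$ and $r_t$. All clean edges together therefore cost at most $(2c\lambda/W_-)\int_0^\infty Y\,dt$.

Since $Z(0)=Z(\infty)=0$, these estimates and (C2), (C4) and (C5) give
$$0\ge\psi_*I+\Big[\lambda\Big(1-\frac{\mu+c}{W_-}\Big)-1\Big]\Psi-\tilde O\Big(\frac{I+n\Delta^{-1/2}}{\Delta}\Big)-O\big(n\Delta^{-5/4}\big).$$
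For large $d$, the bracket is at least $\varepsilon/(2\Delta)$. Also $\Psi\ge\psi_*n/2$. The right side is thus positive for large $d$, whatever the value of $I$, which is a contradiction.

Hence the event of the lemma is contained in a $(D,\tilde O(\Delta^{-1/2}))$-rare event. ∎

### 3. Passing to a neighboring fiber

**Lemma 6.** *For adjacent $z,z'\in\mathbb Z^2$ and large $d$, the event $\{\mathcal N(F_z)\ge\Delta^5,\ \mathcal N(F_{z'})<\Delta^3\}$ is $(F_z,\Delta^{-1})$-rare.*

*Proof.* Consider the first $\Delta^5/2$ sites visited in $F_z$. Sites of the initial line count as visited at time $0$, in a fixed order. For such a site $x$, let $x'$ be its neighbor in $F_{z'}$. Skip $x$ if $x'$ has already been visited when $x$ is.

Otherwise, $w_{xx'}=1$ and $W_x\le\Delta+C$ until the next ring of a clock at $x$. Let $\xi_x$ indicate that this ring is an attempt toward $x'$. Its conditional probability $\pi_x$ is at least $1/(4\Delta)$.

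Start with the value $\Delta^{-1}$, and multiply it at each of these rings by $2^{-\xi_x}/(1-\pi_x/2)$. This defines a nonnegative $F_z$-martingale.

Each site that is skipped or has $\xi_x=1$ gives a distinct visited site of $F_{z'}$. On the event of the lemma, there are fewer than $\Delta^3$ such sites. The martingale therefore reaches at least
$$\Delta^{-1}\,2^{-\Delta^3}\exp\Big(\frac{\Delta^5/2-\Delta^3}{8\Delta}\Big)\ge1 .\qquad∎$$

### 4. Conclusion

Call $z\in\mathbb Z^2$ *heavy* if $\mathcal N(D_z)\ge\Delta^6$. Every column that contains the initial line is heavy. Fix one such column $D_{z_0}$.

Let $E_z$ be the event that $z$ is not heavy but has a heavy nearest neighbor. On $E_z$, some fiber of the neighboring column has at least $\Delta^6/M^2\ge\Delta^5$ particles. This fiber lies in $D_z^+$ and is adjacent to a fiber of $D_z$.

So either one of at most $4M^2$ events of Lemma 6 occurs, or $\Delta^3\le\mathcal N(D_z)<\Delta^6$. The second possibility is covered by $O(\ln\Delta)$ events of Lemma 5. Hence $E_z$ is $(D_z^+,\Delta^{-1/4})$-rare for large $d$.

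If the process dies out, only finitely many points are heavy. The outer boundary of the heavy cluster of $z_0$ then contains a circuit around $z_0$, with diagonal steps allowed, at every point of which $E_z$ occurs.

There are at most $m8^m$ such circuits with $m$ points. Each contains at least $m/(2M+1)^2$ points whose enlarged columns are pairwise disjoint. By (C1), the probability of extinction is at most
$$\sum_{m\ge4}m\,8^m\,\Delta^{-m/[4(2M+1)^2]} .$$
Since $M$ does not depend on $d$, this is less than $1$ for large $d$. This proves Theorem 3. ∎

## References

[1] T. E. Harris, Contact interactions on a lattice, Ann. Probab. **2**, 969 (1974).

[2] T. M. Liggett, *Interacting Particle Systems* (Springer, 1985); *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes* (Springer, 1999).

[3] C. Bezuidenhout and G. Grimmett, The critical contact process dies out, Ann. Probab. **18**, 1462 (1990).

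[4] W. T. Engedal, R. Juhász, and I. A. Kovács, Activity propagation with Hebbian learning, arXiv:2508.21053.

[5] P. Grassberger, H. Chaté, and G. Rousseau, Spreading in media with long-time memory, Phys. Rev. E **55**, 2488 (1997).

[6] R. Durrett and R. B. Schinazi, Boundary modified contact processes, J. Theoret. Probab. **13**, 575 (2000).

[7] A. Stacey, Partial immunization processes, Ann. Appl. Probab. **13**, 669 (2003).

[8] A. Mignon and A. Stauffer, Branching random walk with site exhaustion, arXiv:2612.50288.

[9] S. Chatterjee, D. Sivakoff, and M. Wascher, The effect of avoiding known infected neighbors on the persistence of a recurring infection process, arXiv:1811.00627.

[10] A. Heeszel and M. Wascher, Epidemics with avoidance and isolation on $\mathbb Z^d$, arXiv:2609.03359.

[11] M. Bramson, R. Durrett, and G. Swindle, Statistical mechanics of crabgrass, Ann. Probab. **17**, 444 (1989).

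[12] R. Durrett and E. A. Perkins, Rescaled contact processes converge to super-Brownian motion in two or more dimensions, Probab. Theory Relat. Fields **114**, 309 (1999).

[13] C. Deroulers and R. Monasson, Field theoretic approach to metastability in the contact process, arXiv:cond-mat/0309637.

[14] M. D. Penrose, Continuum percolation and Euclidean minimal spanning trees in high dimensions, Ann. Appl. Probab. **6**, 528 (1996).
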